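# When is finite variance as good as Gaussian noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a question about an unknown vector $\theta\in\mathbb R^d$ can be answered from $t$ samples of $\mathcal N(\theta,I)$. How many samples are needed if the noise is only known to have covariance at most $I$? For estimating $\theta$ in Euclidean norm, it is known that essentially nothing is lost. We show that the same holds for every hypothesis testing problem, and for Euclidean estimation of every functional of $\theta$, in two regimes. If $\theta$ lies in a known ball of radius $r$, then $(1+r^2)t$ samples suffice in any dimension. With no bound on $\theta$, $t+O(\sqrt{td}+1)$ samples suffice at constant confidence, which is $(1+o(1))t$ when $t\gg d$.

Both restrictions are essentially necessary. The factor $r^2$ is optimal up to $\log r$, and for every $\alpha<1$ there are problems with $t=\tilde O(d^\alpha)$ for which finite variance costs a factor $d^{\Omega(1)}$. In particular, the Gaussian rate for mean estimation in general norms cannot be attained under finite variance, even with $d^{0.99}$ samples.

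## 1 Introduction

Much of the theory of high-dimensional inference is developed in the Gaussian location model. Optimal procedures are known there for detecting smooth, sparse and combinatorial signals and for estimating many functionals [IS03, ABDL10, CCT17, KZ21], and general parameter sets remain under active study [JP25, APV26]. The vectors averaged in machine learning, such as gradients, feature embeddings, or covariates multiplied by a response, are far from Gaussian. Their coordinates are dependent and their tails may be heavy. Often a bound on the covariance is the only credible assumption.

For estimating the mean itself, that assumption is enough. Gaussian confidence bounds can be attained on the line [Cat12, DLLO16] and, by a theorem of Lugosi and Mendelson [LM19a], in Euclidean space. Other tasks have been treated one at a time, including U-statistics [JL16], smooth functionals [ZLZ21] and uniform mean estimation [BM25]. The picture is incomplete even for mean estimation in a general norm. The Gaussian rate is $\mathbb E\|G\|/\sqrt n$, where $G\sim\mathcal N(0,I)$. Under finite variance alone, the upper bounds of [LM19b, DL22] involve a Rademacher average of the sample, which can be much larger.

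This paper addresses the general question.

> Can every problem about a mean that is solvable with $t$ Gaussian samples be solved with about $t$ samples under finite variance?

Some logarithmic losses are unavoidable. For example, sub-Gaussian bounds at failure probability $\delta$ require $\Omega(\log(1/\delta))$ samples [DLLO16]. The issue is whether anything more is lost.

We give one transformation that converts any Gaussian procedure into a procedure for all noise of covariance at most $I$. It covers testing between arbitrary composite hypotheses, selection among any number of them, and estimation of arbitrary vector-valued functionals. It uses

$$(1+r^2)\,t\qquad\text{or}\qquad t+O\Big(\sqrt{t\,(d+\log(1/\delta))}+\log(1/\delta)\Big)$$

samples. The first bound applies if the mean lies in a known ball of radius $r$, and the second always applies. The error probability of a test grows by a factor of at most 9. Gaussian noise is therefore least favourable, with leading constant one, when $r\to0$ or $t\gg d+\log(1/\delta)$.

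Outside these regimes the answer is negative. We construct a testing problem that takes $O(\log d)$ Gaussian samples and $\Omega(d^{1/4})$ finite-variance samples. Polynomial separations persist at $t\approx d^\alpha$ for every $\alpha<1$, so the exponent in the condition $t\gtrsim d$ is sharp. They also apply to mean estimation in general norms. Finally, no fixed number of bounded moments rules out a polynomial separation.

### 1.1 Technical Overview

A first attempt would be to turn the data into an approximately Gaussian vector. This is impossible even when $r=1$. Let $\sigma\in\{\pm1\}^d$ be uniform, and let $X=\sqrt d\,\sigma_Ie_I$ for a uniform index $I$. Given $\sigma$, the mean is $\sigma/\sqrt d$ and the covariance is at most $I$. For $t\le d$, the coordinatewise sign of the Gaussian sample mean has expected inner product $\Theta(\sqrt{td})$ with $\sigma$. No sign vector computed from $n$ copies of $X$ has expected inner product above $n$.

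We therefore match only the mean of a Gaussian statistic $g$ and bound its variance. Let $F(\theta)$ be the expectation of $g$, and draw $N\sim\mathrm{Poi}(\lambda)$ samples. Two cases indicate the construction.

1. **Linear statistics.** If $F(\theta)=\langle v,\theta\rangle$, then $\lambda^{-1}\sum_i\langle v,X_i\rangle$ is unbiased.
2. **Quadratic statistics.** If $F(\theta)=\|\theta\|^2$, then $\lambda^{-2}\sum_{i\ne j}\langle X_i,X_j\rangle$ is unbiased. No sample occurs twice in a term, so the variance depends only on second moments.

Both are instances of $\prod_{i\le N}(1+\lambda^{-1}\langle X_i,\nabla\rangle)F(0)$. We show that the variance of this expression is dominated, term by term, by the Hermite expansion of the variance of $g$. A comparison of variances is enough for exponentially small error probabilities, because we apply it to the *decision* of the Gaussian procedure, whose variance is already exponentially small.

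For the lower bounds, $\theta$ encodes a low-degree polynomial over $\mathbb F_q$, and a sample reveals its values on a random line. The points of a random line behave as if pairwise independent, so the covariance is as small as for $q$ independently chosen coordinates. However, a polynomial of degree $\ell$ has only $\ell+1$ degrees of freedom on a line. A sample thus carries much less information than its covariance suggests.

Several ingredients have precedents.

- The closest positive result is by Zhou, Li and Zhang [ZLZ21], who estimate a functional by applying U-statistics to its Taylor expansion around a pilot estimate. The quadratic case appears in [CQ10]. We apply such an expansion, to all orders, to the mean function of an arbitrary Gaussian procedure.
- Unbiased estimation with a Poisson number of factors is used in simulation [BPRF06]. Our variance calculation is an instance of the Fock space calculus for Gaussian and Poisson functionals [Jan97, LP11]. Kunisky [Kun21] uses orthogonal expansions to compare low-degree tests across specified noise models. Here the noise law is unknown and the degree is unrestricted.
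- Our estimator uses random periodic hashing [RL09] and averages over Gaussian directions, as in [CG17].
- Restriction to random lines is the standard method for locally correcting polynomials [BF90]. Finding a vanishing polynomial by counting dimensions is the basic step of the polynomial method [Dvi09].

## 2 Preliminaries

Norms without a subscript are Euclidean, including norms of tensors. For real $t>0$, write $\gamma_\theta=\mathcal N(\theta,I/t)$. Since the sample mean is sufficient, a procedure that uses *$t$ Gaussian samples* is a possibly randomized function of $Y\sim\gamma_\theta$.

**Definition 2.1.** $\mathcal P(\theta)$ is the set of distributions on $\mathbb R^d$ with mean $\theta$ and covariance $\preceq I$. A procedure that uses *$n$ finite-variance samples* receives $n$ i.i.d. draws from an unknown $P\in\mathcal P(\theta)$. Its guarantee must hold for every such $P$.

Any other known positive definite bound on the covariance reduces to this case by a linear change of variables.

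**Definition 2.2.** Let $\Theta\subseteq\mathbb R^d$.

- A *selection problem* is a map $f$ from $\Theta$ to a finite set. A procedure solves it with error $\delta$ if, for every $\theta\in\Theta$, it outputs $f(\theta)$ with probability at least $1-\delta$. A *testing problem* is a selection problem with two labels.
- An *estimation problem* is a map $f:\Theta\to\mathbb R^s$. A procedure is $(\rho,\delta)$-accurate if, for every $\theta\in\Theta$, its output is within distance $\rho$ of $f(\theta)$ with probability at least $1-\delta$.

No regularity of $\Theta$ or $f$ is assumed. None of our bounds depends on $s$ or on the number of labels.

**Proposition 2.3** (Hermite expansion; see [Jan97]). *Let $g\in L^2(\gamma_\theta)$ and $F(x)=\int g\,d\gamma_x$. Then $F$ is smooth, and*

$$\int g^2\,d\gamma_\theta=\sum_{k\ge0}\frac{\|\nabla^kF(\theta)\|^2}{k!\,t^k}.$$

*In particular, each map $g\mapsto\nabla^kF(\theta)$ is continuous on $L^2(\gamma_\theta)$.*

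**Proposition 2.4** ([LM19a]). *There is a constant $C_0$ with the following property. For $n\ge C_0\ln(2/\delta)$, some estimator $\hat\theta$ that uses $n$ finite-variance samples satisfies $\|\hat\theta-\theta\|^2\le C_0(d+\ln(2/\delta))/n$ with probability at least $1-\delta$, for every $\theta\in\mathbb R^d$.*

We also use that $\Pr[\mathrm{Poi}(\lambda)\le n]\ge1/2$ for integers $n\ge\lambda$. For $Z\sim\mathcal N(0,1)$ and $x\ge0$,

$$\tfrac12e^{-x^2}\le\Pr[|Z|\ge x]\le e^{-x^2/2}.\tag{1}$$

The lower bound follows from Cauchy–Schwarz, since $\frac12=\mathbb E[e^{xZ-x^2/2}\mathbf 1\{Z\ge x\}]\le(e^{x^2}\Pr[Z\ge x])^{1/2}$.

## 3 Algorithm

We prove the following transfer theorem.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Let $\Theta\subseteq\mathbb R^d$, $t>0$, $\delta\in(0,1/2]$ and $L=\ln(2/\delta)$. Suppose that the integer $n$ satisfies one of two conditions:*

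- **(A)** *$\Theta$ lies in the ball with centre $a$ and radius $r$, and $n\ge(1+r^2)t$;*
- **(B)** *$n\ge t+C\sqrt{t(d+L)}+CL$.*

*Then:*

1. *Every selection problem on $\Theta$ that is solvable with error $\delta$ from $t$ Gaussian samples is solvable with error $9\delta$ from $n$ finite-variance samples.*
2. *If an estimation problem on $\Theta$ has a $(\rho,\delta)$-accurate procedure from $t$ Gaussian samples, where $\rho>0$, then it has a $(13\rho,1025\sqrt\delta)$-accurate procedure from $n$ finite-variance samples.*
3. *Under (A), for every $g:\mathbb R^d\to\mathbb R^s$ in $L^2(\gamma_a)$ there is a statistic $\hat g$ of $n$ samples such that, for all $\theta\in\Theta$, $P\in\mathcal P(\theta)$ and $z\in\mathbb R^s$,*

$$\mathbb E_P\|\hat g-z\|^2\le\frac{\mathbb E_{Y\sim\gamma_\theta}\|g(Y)-z\|^2}{\Pr[\mathrm{Poi}((1+r^2)t)\le n]}\le2\,\mathbb E_{Y\sim\gamma_\theta}\|g(Y)-z\|^2.\tag{2}$$

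Taking $z=f(\theta)$ in (2) compares the mean squared errors at every parameter value. With $\lambda=(1+r^2)t$, the denominator tends to one once $(n-\lambda)/\sqrt\lambda\to\infty$.

The main step is an exact comparison for a Poisson number of samples. Fix $a\in\mathbb R^d$ and $r\ge0$, and put $\lambda=(1+r^2)t$. For $g\in L^2(\gamma_a)$ and $F(x)=\int g\,d\gamma_x$, define

$$Tg(X_1,\dots,X_N)=\Big[\prod_{i=1}^N\big(1+\lambda^{-1}\langle X_i-a,\nabla\rangle\big)F\Big](a).\tag{3}$$

The map $T$ is linear and fixes constants. It acts coordinatewise on vector-valued $g$.

**Lemma 3.2.** *Let $\|\theta-a\|\le r$, $P\in\mathcal P(\theta)$ and $g\in L^2(\gamma_a)\cap L^2(\gamma_\theta)$. If $N\sim\mathrm{Poi}(\lambda)$ and $X_1,X_2,\ldots\sim P$ are independent, then*

$$\mathbb E[Tg]=\int g\,d\gamma_\theta\qquad\text{and}\qquad\mathbb E\|Tg\|^2\le\int\|g\|^2\,d\gamma_\theta.$$

*Proof.* We may assume that $g$ is scalar and, after a translation, that $a=0$. Then

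$$M:=\mathbb E[XX^\top]\preceq I+\theta\theta^\top\preceq(\lambda/t)\,I.$$

First let $g$ be a polynomial, so that $F$ is also a polynomial. All differential operators below have constant coefficients and commute. Every exponential series below terminates when applied to a polynomial.

Given $N$, independence shows that the expectation of (3) is $[(1+\lambda^{-1}\langle\theta,\nabla\rangle)^NF](0)$. Since $\mathbb E\binom Nj=\lambda^j/j!$, Taylor's formula gives

$$\mathbb E[Tg]=[e^{\langle\theta,\nabla\rangle}F](0)=F(\theta).$$

For the second moment, put $H(u,v)=F(u)F(v)$. Then

$$(Tg)^2=\Big[\prod_{i=1}^N\big(1+\lambda^{-1}\langle X_i,\nabla_u\rangle\big)\big(1+\lambda^{-1}\langle X_i,\nabla_v\rangle\big)H\Big](0,0).$$

Given $N$, this has degree at most two in each $X_i$, so it is integrable. The $i$-th factor has expectation $1+\lambda^{-1}\mathcal D$, where

$$\mathcal D=\langle\theta,\nabla_u\rangle+\langle\theta,\nabla_v\rangle+\lambda^{-1}\langle\nabla_u,M\nabla_v\rangle.$$

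Averaging over $N$ gives $\mathbb E(Tg)^2=[e^{\mathcal D}H](0,0)$. The first two terms of $\mathcal D$ translate both arguments by $\theta$. Hence

$$\mathbb E(Tg)^2=\big[e^{\lambda^{-1}\langle\nabla_u,M\nabla_v\rangle}H\big](\theta,\theta)=\sum_{k\ge0}\frac{\langle\nabla^kF(\theta),M^{\otimes k}\nabla^kF(\theta)\rangle}{k!\,\lambda^k}.$$

We have $M^{\otimes k}\preceq(\lambda/t)^kI$, so Proposition 2.3 bounds the sum by $\int g^2\,d\gamma_\theta$.

For general $g$, choose polynomials $g_j\to g$ in $L^2(\gamma_0+\gamma_\theta)$. Polynomials are dense in this space because the measure has finite exponential moments. By Proposition 2.3, all derivatives at $0$ of the corresponding functions $F_j$ converge to those of $F$. Thus $Tg_j\to Tg$ pointwise. The polynomial case, applied to $g_j-g_{j'}$, shows that $(Tg_j)$ is Cauchy in mean square. It therefore converges to $Tg$ in mean square, and both claims pass to the limit. ∎

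> **Algorithm 1: Transfer**
>
> **Input:** a statistic $g$, parameters $t,a,r$, and samples $X_1,\dots,X_n$ with $n\ge(1+r^2)t$.
>
> 1. Set $\lambda=(1+r^2)t$.
> 2. Draw $N$ from $\mathrm{Poi}(\lambda)$ conditioned on $N\le n$.
> 3. **Return** $\hat g=Tg(X_1,\dots,X_N)$.

**Lemma 3.3.** *If $\|\theta-a\|\le r$, the output of Transfer satisfies (2).*

*Proof.* We may assume that the right side is finite. Lemma 3.2 applied to $g-z$ gives $\mathbb E\|Tg-z\|^2\le\mathbb E\|g(Y)-z\|^2$. Conditioning on $N\le n$ increases the expectation of a nonnegative variable by a factor of at most $1/\Pr[N\le n]\le2$. ∎

For estimation with high confidence, we reduce the problem to a family of binary decisions. Let $\hat f$ be a Gaussian procedure with values in $\mathbb R^s$, and define $h$ by

$$\pi h/4=2\rho\sqrt{2\ln(1/\delta)}.$$

Let $\omega=(\xi,U)$, where $\xi\sim\mathcal N(0,I_s)$ and $U$ is independent and uniform on $[0,2\pi)$. The *phase* of $z\in\mathbb R^s$ is $\phi_\omega(z)=\langle\xi,z\rangle/h+U$ modulo $2\pi$. We say that $z$ *predicts 1* at $\omega$ if its phase is within $\pi/4$ of $0$, and *predicts 0* if its phase is within $\pi/4$ of $\pi$. Otherwise it makes no prediction.

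> **Algorithm 2: TransferEstimate**
>
> **Input:** $\hat f,\rho,\delta$, parameters $t,a,r$, and samples $X_1,\dots,X_n$ with $n\ge(1+r^2)t$.
>
> 1. For each $\omega$, define $g_\omega(y)=\Pr[\cos\phi_\omega(\hat f)\ge0\mid Y=y]$.
> 2. Obtain $\hat g_\omega$ from Transfer, using the same $N$ for all $\omega$. Set $b_\omega=\mathbf 1\{\hat g_\omega\ge1/2\}$.
> 3. Define $\mathrm{err}(z)=\Pr_\omega[z\text{ predicts }1-b_\omega\text{ at }\omega]$.
> 4. **Return** the first $z$ in a fixed enumeration of $\mathbb Q^s$ with $\mathrm{err}(z)<\sqrt\delta/64$. If there is none, return $0$.

**Lemma 3.4.** *Suppose that $\|\theta-a\|\le r$ and $\Pr_{Y\sim\gamma_\theta}[\|\hat f-f(\theta)\|>\rho]\le\delta$. For every $P\in\mathcal P(\theta)$, the output of TransferEstimate is within $13\rho$ of $f(\theta)$ with probability at least $1-1024\sqrt\delta$.*

*Proof.* Fix $z_0\in\mathbb Q^s$ within $\rho$ of $f(\theta)$.

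**The point $z_0$ is usually accepted.** Fix $\omega$ at which $z_0$ predicts a bit $b$. By Markov's inequality and Lemma 3.3,

$$\Pr[b_\omega\ne b]\le4\,\mathbb E(\hat g_\omega-b)^2\le8\,\mathbb E|g_\omega(Y)-b|\le8\Pr\big[|\langle\xi,\hat f-z_0\rangle|\ge\pi h/4\ \big|\ \xi\big].$$

Except with probability $\delta$, we have $\|\hat f-z_0\|\le2\rho$. Given such an $\hat f$, the last event has probability at most $\delta$ over $\xi$, by (1). Averaging over $\omega$ gives $\mathbb E[\mathrm{err}(z_0)]\le16\delta$. So $\mathrm{err}(z_0)<\sqrt\delta/64$ except with probability $1024\sqrt\delta$.

**Distant points are not both accepted.** Let $\|z-z_0\|\ge12\rho$ and $\Delta=\langle\xi,z-z_0\rangle/h$. By (1),

$$\Pr[|\Delta|\ge3\pi/4]\ge\Pr\Big[|Z|\ge\sqrt{\tfrac12\ln(1/\delta)}\Big]\ge\sqrt\delta/2.$$

Split $[3\pi/4,\infty)$ into consecutive intervals of length $2\pi$. The density of $|\Delta|$ is decreasing, so the first quarter of each interval holds at least a quarter of its mass. Therefore $\Delta$ is within $\pi/4$ of an odd multiple of $\pi$ with probability at least $\sqrt\delta/8$.

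On that event, $z$ and $z_0$ make opposite predictions for at least a quarter of the values of $U$. Whenever they do, one of the predictions equals $1-b_\omega$. Thus $\mathrm{err}(z)+\mathrm{err}(z_0)\ge\sqrt\delta/32$ for every data set.

It follows that, if $z_0$ is accepted, the output is within $12\rho$ of $z_0$. ∎

*Proof of Theorem 3.1.*

**Condition (A).** Part 3 is Lemma 3.3, and part 2 follows from Lemma 3.4. For part 1, identify the labels with standard basis vectors. Let $g(y)$ be the expected output of the Gaussian procedure given $Y=y$. By Jensen's inequality, $\mathbb E\|g(Y)-e_{f(\theta)}\|^2\le2\delta$. Run Transfer and return the basis vector nearest to $\hat g$. A mistake requires $\|\hat g-e_{f(\theta)}\|^2\ge1/2$. By (2), this has probability at most $8\delta$.

**Condition (B).** Apply Proposition 2.4 to the first $n_1=\lceil\sqrt{t(d+L)}+C_0L\rceil$ samples, and call the result $a$. With probability at least $1-\delta$,

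$$\|a-\theta\|^2\le r^2:=C_0(d+L)/n_1.$$

For large enough $C$,

$$(1+r^2)t\le t+C_0\sqrt{t(d+L)}\le n-n_1.$$

Condition on $a$ and run the procedures above on the remaining samples. Their failure probabilities increase by at most $\delta$. ∎

Known Gaussian results now apply under finite variance. For example, for $k\le\sqrt d$, testing $\theta=0$ against $k$-sparse vectors of norm at least $\varepsilon$ takes $O(k\log(1+d/k^2)/\varepsilon^2)$ Gaussian samples at constant error [CCT17]. On the unit ball, Theorem 3.1 gives the same bound for heavy-tailed noise with dependent coordinates.

The next application needs no bound on $\theta$. For comparison, a majority vote over the usual quadratic test uses $O(\sqrt d\log(1/\delta)/\varepsilon^2)$ samples.

**Corollary 3.5.** *Let $\varepsilon\in(0,1]$ and $L=\ln(2/\delta)$, with $\delta\le1/2$. One can distinguish $\|\theta\|\le\varepsilon$ from $\|\theta\|\ge2\varepsilon$ with error $\delta$ using $O((\sqrt{dL}+L)/\varepsilon^2)$ finite-variance samples.*

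*Proof.* Put $B=\sqrt{dL}+L$, $J=\lceil\log_2L\rceil+1$ and $\delta'=\delta/(9(J+1))$. Then $\ln(1/\delta')=O(L)$.

The noncentral chi-square bound [Bir01] states that $t\|Y\|^2$ is within $2\sqrt{(d+2t\|\theta\|^2)x}+2x$ of $d+t\|\theta\|^2$ with probability at least $1-2e^{-x}$. So $t=O(B/b^2)$ Gaussian samples distinguish $\|\theta\|\le b$ from $\|\theta\|\ge2b$ with error $\delta'$.

Apply Theorem 3.1 under (A) to test $\|\theta\|\le\varepsilon$ against each of the shells $2\varepsilon\le\|\theta\|\le2$ and $2^j\le\|\theta\|\le2^{j+1}$, for $1\le j<J$. The first shell takes $O(B/\varepsilon^2)$ samples. Each other shell takes $O((1+4^{j+1})B/4^j)=O(B)$.

It remains to handle $\|\theta\|\ge2^J\ge2L$. The inner product of the means of two independent batches of size $n_0$ has expectation $\|\theta\|^2$ and variance at most $2\|\theta\|^2/n_0+d/n_0^2$. By Chebyshev's inequality, thresholding it at $4^J/2$ has error at most $1/4$ for some $n_0=O(\lceil\sqrt d/L\rceil)$. A majority over $O(L)$ repetitions has error $\delta'$ and uses $O(\sqrt d+L)$ samples.

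Run all $J+1$ tests on the same data and reject if any of them rejects. A union bound completes the proof. ∎

## 4 Lower Bounds

All our lower bounds use one family of means. Let $q$ be a prime, and let $m\ge2$ and $\ell\ge1$ be integers with

$$32(\ell+1)\ln q\le q.\tag{4}$$

Put $d=q^m$ and index coordinates by $\mathbb F_q^m$. Let $V$ be the space of polynomials over $\mathbb F_q$ in $m$ variables with total degree at most $\ell$. Its dimension is $K=\binom{m+\ell}m$. By the Schwartz–Zippel lemma, a nonzero member of $V$ vanishes on at most an $\ell/q$ fraction of the points. Since $K\le(\ell+1)^m$, condition (4) gives $K\ln q\le d/32$.

**Lemma 4.1** (The Gaussian problem is easy). *There is a map $\sigma:\mathbb F_q^m\times\mathbb F_q\to\{\pm1\}$ such that the vectors*

$$\theta_u(x)=\sqrt{q/d}\;\sigma(x,u(x)),\qquad u\in V,$$

*have norm $\sqrt q$ and satisfy $\|\theta_u-\theta_{u'}\|^2\ge q/2$ for all $u\ne u'$. The polynomial $u$ can be recovered with error at most $q^{-K}$ from $t=32K\ln q/q$ Gaussian samples with mean $\theta_u$.*

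*Proof.* Choose $\sigma$ uniformly at random. Distinct $u,u'$ differ at $D\ge d/2$ points. The number of coordinates at which $\theta_u$ and $\theta_{u'}$ differ has law $\mathrm{Bin}(D,1/2)$. By Hoeffding's inequality, it is below $d/8$ with probability at most $e^{-d/16}$. There are fewer than $q^{2K}\le e^{d/16}$ pairs, so some $\sigma$ works for all of them. For this $\sigma$, all squared distances are at least $(4q/d)(d/8)=q/2$.

Decode $Y$ to the nearest $\theta_u$. Each wrong candidate beats the true one with probability at most $e^{-tq/16}=q^{-2K}$, and there are fewer than $q^K$ of them. ∎

Let $\Pi$ be the problem of testing $\{\theta_u:u(0)=0\}$ against $\{\theta_u:u(0)=1\}$.

Our hard distributions erase most coordinates. Let $S$ be a random subset of $\mathbb F_q^m$ whose law is translation invariant, with $\kappa=\Pr[x\in S]>0$. Let $P_u$ be the law of the vector

$$X(x)=\kappa^{-1}\,\theta_u(x)\,\mathbf 1\{x\in S\}.\tag{5}$$

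Its mean is $\theta_u$.

**Lemma 4.2** (Erasures hide $u(0)$). *Suppose that, for any $n$ realizations of $S$, some nonzero member of $V$ vanishes on their union. Then every test for $\Pi$ that uses $n$ samples has error greater than $1/3$ under some $P_u$.*

*Proof.* Under hypothesis $b\in\{0,1\}$, draw $u$ uniformly subject to $u(0)=b$. The data are determined by the sets $S_1,\dots,S_n$, which are independent of $u$, and by the values of $u$ on their union.

Let $W\subseteq V$ consist of the polynomials that vanish on this union. Let $\mathcal Z$ be the set of common zeros of $W$. Since $W\ne\{0\}$, we have $|\mathcal Z|\le\ell d/q$. Both $V$ and the law of $(S_1,\dots,S_n)$ are translation invariant, so the law of $\mathcal Z$ is too. Therefore

$$\Pr[0\in\mathcal Z]=\mathbb E|\mathcal Z|/d\le\ell/q.$$

If $0\notin\mathcal Z$, some $w\in W$ has $w(0)=1$. The map $u\mapsto u+w$ is then a bijection between the two hypotheses that leaves the data unchanged. Conditional on such sets $S_1,\dots,S_n$, the data have the same law under both hypotheses.

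The two mixtures are thus within total variation distance $\ell/q\le1/32$. The two average error probabilities of any test sum to at least $31/32$. ∎

**Lemma 4.3** (Random lines). *Solving $\Pi$ with error $1/3$ requires at least $K/(\ell+1)$ finite-variance samples.*

*Proof.* Let $S$ be a uniformly random affine line, so that $\kappa=q/d$. Two distinct points both lie on $S$ with probability

$$\kappa_2=\frac{q(q-1)}{d(d-1)}\le\kappa^2.$$

Hence the indicator vector of $S$ has covariance

$$(\kappa-\kappa_2)I+(\kappa_2-\kappa^2)\mathbf 1\mathbf 1^\top\preceq\kappa I.$$

In (5), each coordinate of this indicator is multiplied by $\pm\kappa^{-1/2}$. Thus $P_u\in\mathcal P(\theta_u)$.

The restriction of a member of $V$ to a line is a univariate polynomial of degree at most $\ell$. Vanishing on $n$ lines therefore imposes at most $n(\ell+1)$ linear conditions. If $n(\ell+1)<K$, a nonzero solution exists and Lemma 4.2 applies. ∎

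These hard distributions are bounded: every sample has norm exactly $\sqrt d$.

**Theorem 4.4.** *Fix $\alpha\in[0,1)$ and put $c_\alpha=(1-\alpha)^2/6$. Implicit constants may depend on $\alpha$. In parts 1, 2 and 4, the Gaussian error tends to zero as $d\to\infty$, and the finite-variance lower bound is for error $1/3$.*

1. **Radius.** *For every large prime $q$, with $r=\sqrt q$, there are arbitrarily large $t$ with the following property. Some testing problem in a ball of radius $r$ is solvable with $t$ Gaussian samples and requires $tr^2/(128\ln r)$ finite-variance samples.*
2. **Dimension.** *For infinitely many $d$, some testing problem in $\mathbb R^d$ is solvable with $O(d^\alpha\log d)$ Gaussian samples and requires $\Omega(d^{\alpha+c_\alpha})$ finite-variance samples. For $\alpha=0$, it requires $\Omega(d^{1/4})$.*
3. **General norms.** *For infinitely many $d$, there are $n\ge d^\alpha$ and a norm $\|\cdot\|_*$ on $\mathbb R^d$ with the following property. For every estimator $\hat\theta$ that uses $n$ samples, there are $\theta$ and $P\in\mathcal P(\theta)$ such that, with probability greater than $1/3$,*
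$$\|\hat\theta-\theta\|_*\ge\Omega\Big(\sqrt{d^{c_\alpha}/\log d}\Big)\cdot\frac{\mathbb E\|G\|_*}{\sqrt n}.$$
4. **Higher moments.** *Fix an even $p\ge2$. For infinitely many $d$, some testing problem is solvable with $O(\log d)$ Gaussian samples and requires $\Omega(d^{1/9}/p)$ finite-variance samples, even if $\mathbb E\langle v,X-\theta\rangle^p\le2p^{p/2}$ for every unit vector $v$.*

*Proof.* In each part, (4) holds once $q$ is large.

**Part 1.** Take $\ell=1$, so that $K=m+1$. Lemma 4.1 gives $t=32K\ln q/q$, which grows without bound with $m$. Lemma 4.3 gives the lower bound $K/2=tr^2/(128\ln r)$.

**Part 2.** Take $m=\lceil2/(1-\alpha)\rceil$ and $\ell=\lfloor q^{\alpha+1/m}\rfloor$. Then $K=\Theta(\ell^m)=\Theta(qd^\alpha)$, so $t=\Theta(d^\alpha\log d)$. Since $1/m\le(1-\alpha)/2$ and $m\le3/(1-\alpha)$,

$$q/\ell\ge d^{(1-\alpha-1/m)/m}\ge d^{c_\alpha}.$$

Lemma 4.3 gives the lower bound $K/(\ell+1)=\Theta(d^\alpha q/\ell)$. For $\alpha=0$ we have $m=2$ and $q/\ell\ge d^{1/4}$.

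**Part 3.** Keep the parameters of part 2 and take $n=\lceil K/(\ell+1)\rceil-1$. Then $n=\Theta(K/\ell)$, and $n\ge d^\alpha$ for large $q$.

Let $A$ consist of the standard basis vectors and the unit vectors in the directions $\theta_u-\theta_{u'}$. Define $\|x\|_*=\max_{v\in A}|\langle v,x\rangle|$. Since $|A|\le2q^{2K}$,

$$\mathbb E\|G\|_*/\sqrt n\le\sqrt{2\ln(2|A|)/n}=O(\sqrt{\ell\ln q}).$$

The vectors $\theta_u$ are $\sqrt{q/2}$-separated in this norm. An estimate with error below $\sqrt{q/8}$ therefore identifies $u$ and solves $\Pi$. By the proof of Lemma 4.3, the error is at least $\sqrt{q/8}$ with probability greater than $1/3$ under some $P_u$. The ratio of the two bounds is $\Omega(\sqrt{q/(\ell\ln q)})$, as required.

**Part 4.** Take $m=3$ and $\ell=\lfloor q^{1/3}\rfloor$. Then $K=O(q)$ and $t=O(\log d)$.

Let $S=\{(y,h(y)):y\in\mathbb F_q^2\}$, where $h$ is a uniformly random polynomial of degree at most $p-1$. The law of $S$ is translation invariant and $\kappa=1/q$, so the nonzero coordinates in (5) equal $\pm1$. By interpolation, the values $h(y)$ are $p$-wise independent.

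For a unit vector $v$, write $\langle v,X\rangle=\sum_yZ_y$. Here $Z_y$ depends only on $h(y)$, and $|Z_y|\le b_y:=\max_z|v(y,z)|$, with $\sum_yb_y^2\le1$. The centred moments of this sum up to order $p$ are the same as for fully independent $Z_y$. By Hoeffding's lemma, they are those of a sub-Gaussian variable with variance proxy 1. So the variance is at most 1 and the $p$-th moment is at most $2p^{p/2}$.

The nonzero polynomial $\prod_{i\le n}(z-h_i(y))$ vanishes on $n$ such sets and has degree at most $n(p-1)$. Lemma 4.2 applies whenever $n\le\ell/(p-1)$, and $\ell=\Theta(d^{1/9})$. ∎

## 5 Conclusion

For testing, selection and Euclidean estimation of functionals, finite variance is as good as Gaussian noise when the mean lies in a ball of constant radius or the sample size is at least of the order of the dimension. The dependence on the radius is optimal up to a logarithm, and the condition $t\gtrsim d$ cannot be replaced by $t\ge d^\alpha$ for any $\alpha<1$.

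Three questions remain. At $t\approx d^\alpha$, our bounds place the worst-case overhead between $d^{(1-\alpha)^2/6}$ and $d^{(1-\alpha)/2}$, up to logarithms, and we do not know the exact exponent. Our estimation guarantee is for Euclidean loss, and it is open whether it extends to every metric. Finally, the results concern sample complexity. The statistic (3) can be computed in polynomial time when $g$ is a polynomial of constant degree, but we do not have an efficient transformation for general Gaussian algorithms.
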